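\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MR}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{{\mathbb{K}^\circ}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Fix}{Fix}

\title{A Short Convergence Proof for Newton-PIPG\\ by Inverting the Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

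\begin{document}
\maketitle

\begin{abstract}
The Newton-PIPG algorithm of Luo, Yu, Fazel, and A\c{c}{\i}kme\c{s}e accelerates the Proportional-Integral Projected Gradient (PIPG) method by taking Newton steps on its fixed-point residual. We give a short, self-contained proof that it converges globally with a locally quadratic rate. Instead of computing the Jacobian of the residual, we construct the inverse of the residual. This inverse is smooth because a single Karush--Kuhn--Tucker matrix is nonsingular. Uniqueness of the fixed point, convergence of the iterates, and nonsingularity of the Newton matrix can all be read off from it, and the quadratic rate is Taylor's formula. The proof also covers arbitrary positive definite cost matrices and needs no symmetry assumption on the Jacobians of projections.
\end{abstract}

\section{Introduction}

Model predictive control and sequential convex programming both reduce a control task to a sequence of quadratic programs, often with balls or cones as additional constraints. Operator-splitting methods suit these problems because their iterations are cheap, but they can be slow to reach high accuracy. Luo, Yu, Fazel, and A\c{c}{\i}kme\c{s}e \cite{luo} address this with Newton-PIPG, which tries a Newton step on the fixed-point equation of PIPG and falls back on a PIPG step when the trial fails.

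We study their algorithm on the following problem.

\medskip\noindent\textbf{Problem 1}:
\[
\begin{array}{ll}
\underset{z}{\text{minimize}} & \frac12 z^\top Pz+q^\top z\\
\text{subject to} & Hz-g\in\mathbb{K},\quad z\in\D=\prod_j\D_j .
\end{array}
\]
The matrix $P\in\MR^{n_z\times n_z}$ is symmetric positive definite, $H\in\MR^{n_w\times n_z}$, and each $\D_j$ is nonempty, closed, and convex. The cone $\mathbb{K}$ has a factor $\{0\}$ for each equality row and a factor $\MR_+$ for each inequality row. The optimal control problems of \cite{luo} are the special case in which $H$ is block bidiagonal and $P$ is a multiple of the identity on the variables of each $\D_j$.

The main theorem of that paper \cite[Theorem 4.5]{luo} has two parts. The residuals of Newton-PIPG tend to zero whenever a fixed point exists. Under an extended linear independence constraint qualification (LICQ) and strict complementarity, the iterates converge to the unique fixed point at a quadratic rate.

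Our contribution is a simpler proof of both parts, stated here as Theorem~\ref{thm:main}. It rests on one fact about the residual $R$: there is a smooth map $\Psi$ such that, for every small $r$ and \emph{every} $x$,
\[
R(x)=r\quad\Longleftrightarrow\quad x=\Psi(r).
\]
Points with small residual are therefore close to the solution $\Psi(0)$. Moreover, the Newton step from $\Psi(r)$ lands at $\Psi(r)-\Psi'(r)r=\Psi(0)+O(\|r\|^2)$. Beyond elementary calculus and convexity, we quote only the inverse function theorem and the Lagrange multiplier rule.

One hypothesis is made explicit. The quadratic rate requires the acceptance constant $c$ of the algorithm to be positive. The proof in \cite{luo} uses this tacitly, and Section~\ref{sec:relax} shows that the rate can fail for $c=0$.

\subsection{Related Work}

The only earlier proof of the theorem that we know is the one in \cite{luo}. It follows the usual plan for Newton methods on splitting operators: study the derivatives of the projections, assemble the Jacobian of the residual, and show that this matrix is nonsingular. Hu, Tian, Pan, and Wen \cite{hu} carry out this plan for several other residuals, and Deng \cite{deng} does so for the proximal point equation. The safeguard comes from the SuperMann scheme of Themelis and Patrinos \cite{supermann}. Our proof is simpler in three ways.

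First, there is one linear system to analyze. The proof in \cite{luo} imports smoothness of projections from the theory of partial smoothness \cite{hare,lewis}. It then studies the spectra and null spaces of their Jacobians and reduces the Newton matrix to a Schur complement \cite[Sections 3.2 and 3.3]{luo}. Even with the Schur complement removed, that plan needs one local analysis for the projections and another for the Newton matrix. We check only the Karush--Kuhn--Tucker (KKT) matrix of the problem. Differentiability of the projections comes out as a corollary.

Second, uniqueness and convergence of the iterates need no further work. In \cite{luo} they come from a separate multiplier argument, a bound on the total length of the Newton steps, and a convergent subsequence. Here both are instances of $x=\Psi(R(x))$.

Third, a single Taylor estimate gives both the acceptance of the Newton step and its rate, and no invariant neighborhood is needed.

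The ingredients are known, and what we add is their arrangement. Primal-dual splitting was written as a proximal point method by He and Yuan \cite{he}, and averagedness of PIPG is due to Yu, Elango, A\c{c}{\i}kme\c{s}e, and Topcu \cite{yu}. Our formula for $\Psi$ is a form of the inverse-resolvent identity \cite[Lemma 12.14]{rw}, and the consequences of monotonicity in Lemma~\ref{lem:pipg} are standard \cite{bc}. Solving a perturbed KKT system by the inverse function theorem is Fiacco's sensitivity argument \cite{fiacco}. The reading of Newton's method as a Taylor expansion of the inverse function is classical \cite{traub}.

The closest ideas are those of Lewis and Wylie \cite{lw}, who obtain Newton methods by linearizing the graph of a partly smooth operator, and of Hang and Sarabi \cite{hang}, who deduce smoothness of proximal maps from smoothness of solution maps. Deng \cite[Theorem 2.1]{deng} also uses a Lipschitz inverse to show that a derivative is nonsingular. We do not rely on the results of these papers.

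\subsection{Road Map}

Section~\ref{sec:background} collects what we need about PIPG and the Newton method. Section~\ref{sec:newton} states the assumptions and constructs $\Psi$. Section~\ref{sec:global} proves the convergence theorem, and Section~\ref{sec:relax} compares our hypotheses with those of \cite{luo}.

\subsection{Notation}

We write $(u,v)$ for a stacked column vector, $v_{(i)}$ for the $i$-th entry of $v$, and $e_i$ for the $i$-th unit vector. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm. For positive definite $M$ we put $\langle x,y\rangle_M=x^\top My$, with corresponding norms $\|\cdot\|_M$. Smooth means $C^\infty$. The Jacobian of a map $\phi$ is $\phi'$, and $\nabla\phi$ is its transpose. For a closed convex set $\E$, the relative interior is $\ri\E$, the projection is $\pi_\E$, and the normal cone at $y$ is $N_\E(y)$, which is empty if $y\notin\E$. Thus $y=\pi_\E(a)$ exactly when $a-y\in N_\E(y)$.

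\section{Background}
\label{sec:background}

Collect the primal and dual variables as $x=(z,w)\in\MR^n$, where $n=n_z+n_w$. Let $\K$ be the polar cone of $\mathbb{K}$, whose factors are $\MR$ and $\MR_-$. Put
\[
\X=\D\times\K,\qquad
A=\begin{bmatrix}P&H^\top\\-H&0\end{bmatrix},\qquad
F(x)=Ax+(q,g).
\]
The KKT conditions of Problem 1 read $0\in F(x)+N_\X(x)$. By convexity, they imply that $z$ solves the problem.

\subsection{Proportional-Integral Projected Gradient}

Throughout, the step sizes satisfy
\begin{equation}\label{eq:steps}
\alpha,\beta>0,\qquad \alpha\bigl(\|P\|+\beta\|H\|^2\bigr)<1 .
\end{equation}
The PIPG operator \cite{yu} is $T(z,w)=(z^+,w^+)$, where
\begin{equation}\label{eq:pipg}
z^+=\pi_\D\bigl[z-\alpha(Pz+q+H^\top w)\bigr],\qquad
w^+=\pi_\K\bigl[w+\beta(H(2z^+-z)-g)\bigr].
\end{equation}
Its residual is $R(x)=x-T(x)$. We measure it in the norm given by
\[
M=\begin{bmatrix}\frac1\alpha I-P&-H^\top\\-H&\frac1\beta I\end{bmatrix}.
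\]
This matrix is positive definite by \eqref{eq:steps}, since its quadratic form at $(u,v)$ equals
\[
\tfrac1\alpha\|u\|^2-u^\top Pu-\beta\|Hu\|^2+\tfrac1\beta\|v-\beta Hu\|^2 .
\]

\begin{lemma}\label{lem:pipg}
For all $x,y,r\in\MR^n$:
\begin{enumerate}
\item[(a)] $R(x)=r$ if and only if $Mr\in F(x-r)+N_\X(x-r)$;
\item[(b)] $\|T(x)-T(y)\|_M^2+\|R(x)-R(y)\|_M^2\le\|x-y\|_M^2$, so $T$ and $R$ are nonexpansive;
\item[(c)] the set $R^{-1}(r)$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=(z,w)$ and $x-r=(z^+,w^+)$. Then
\[
Mr-F(x-r)=\begin{bmatrix}\frac1\alpha(z-z^+)-(Pz+q+H^\top w)\\[2pt]
\frac1\beta(w-w^+)+H(2z^+-z)-g\end{bmatrix}.
\]
This vector lies in $N_\D(z^+)\times N_\K(w^+)$ exactly when \eqref{eq:pipg} holds, which proves (a).

The operator $F+N_\X$ is monotone, because $\X$ is convex and $A+A^\top$ is positive semidefinite. Hence (a) gives
\begin{equation}\label{eq:firm}
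\langle R(x)-R(y),\,T(x)-T(y)\rangle_M\ge0 .
\end{equation}
The two vectors in this product add up to $x-y$, which proves (b).

For (c), let $x$ be a convex combination of $y_0,y_1\in R^{-1}(r)$. By \eqref{eq:firm},
\[
\|R(x)-r\|_M^2\le\langle R(x)-r,\,x-y_i\rangle_M,\qquad i=0,1 .
\]
The same convex combination of the right-hand sides is zero, so $R(x)=r$.
\end{proof}

Taking $r=0$ in (a) shows that the fixed point set $\Fix(T)$ is the set of KKT points.

\subsection{Newton Method}

Let $B$ be an open ball centered at $0$. Suppose that $R$ maps an open set diffeomorphically onto $B$, and that the inverse map $\Psi$ has a bounded second derivative. At $x=\Psi(r)$ we have $R'(x)^{-1}=\Psi'(r)$. The Newton step $p=-R'(x)^{-1}R(x)$ therefore satisfies, by Taylor's formula at $r$,
\begin{equation}\label{eq:taylor}
p=-\Psi'(r)r,\qquad
\|x+p-\Psi(0)\|_M=\|\Psi(r)-\Psi'(r)r-\Psi(0)\|_M\le L\|r\|_M^2,
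\end{equation}
where $L=\frac12\sup_B\|\Psi''\|_M$. The next section shows that the PIPG residual has such an inverse.

\section{Newton Step for PIPG}
\label{sec:newton}

We use the Newton step of \cite[Definition 3.1]{luo}.

\begin{definition}\label{def:newton}
Call $x$ \emph{regular} if both projections in \eqref{eq:pipg} are differentiable at their arguments and $I-T'(x)$ is nonsingular. Put $J_T(x)=T'(x)$ at regular points and $J_T(x)=0$ elsewhere. The \emph{Newton step} at $x$ is the solution $p$ of $(I-J_T(x))\,p=-R(x)$.
\end{definition}

\subsection{Extended LICQ and Strict Complementarity}

Fix a point $x^\star=(z^\star,w^\star)\in\Fix(T)$, which we do not assume to be unique. Let $\mathcal{A}=\{i:(Hz^\star-g)_{(i)}=0\}$ index the active rows, and let $H_{\mathcal{A}}$ consist of these rows of $H$. The following conditions are taken from \cite[Assumptions 3.10 and 3.12]{luo}.

\begin{assumption}[Constraint sets]\label{as:sets}
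Each $\D_j$ is an affine subspace, or a second-order cone $\{(\xi,s):\|\xi\|\le ts\}$ with $t>0$, or a set defined by finitely many smooth convex inequalities whose active gradients at $z_j^\star$ are linearly independent.
\end{assumption}

\begin{assumption}[Extended LICQ]\label{as:licq}
The columns of $H_{\mathcal{A}}^\top$ are linearly independent, and $\range H_{\mathcal{A}}^\top\cap\spn N_\D(z^\star)=\{0\}$.
\end{assumption}

\begin{assumption}[Strict complementarity]\label{as:sc}
We have $-F(x^\star)\in\ri N_\X(x^\star)$, that is,
\[
-(Pz^\star+q+H^\top w^\star)\in\ri N_\D(z^\star),\qquad Hz^\star-g\in\ri N_\K(w^\star).
\]
\end{assumption}

\subsection{Properties of Normal Cones}

Strict complementarity lets us treat the active constraints of $\X$ as equations. To show this we use the Lagrange multiplier rule in the following form \cite[Theorems 6.9 and 6.14]{rw}. Suppose that a closed convex set $\E$ is given near $y\in\E$ by finitely many smooth inequalities $\Phi_i\le0$ whose active gradients at $y$ are linearly independent. Then $N_\E(y)$ consists of the nonnegative combinations of those gradients.

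\begin{lemma}\label{lem:normal}
Under Assumptions \ref{as:sets} and \ref{as:sc}, there are a smooth map $\phi$ from a neighborhood of $x^\star$ to some $\MR^m$ and a vector $\lambda^\star\in\MR^m$ such that, with $G=\nabla\phi(x^\star)$:
\begin{enumerate}
\item[(a)] $\phi(x^\star)=0$, $G\lambda^\star=-F(x^\star)$, and the columns of $G$ are a basis of $\spn N_\X(x^\star)$;
\item[(b)] $W=\sum_i\lambda^\star_{(i)}\nabla^2\phi_{(i)}(x^\star)$ is positive semidefinite;
\item[(c)] $\nabla\phi(y)\lambda\in N_\X(y)$ for all $(y,\lambda)$ near $(x^\star,\lambda^\star)$ with $\phi(y)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normal cones, their spans, and their relative interiors all split over products. It thus suffices to treat each factor $\E$ of $\X$ and stack the results. Let $\bar y\in\E$ and $\bar n\in\ri N_\E(\bar y)$ be the corresponding blocks of $x^\star$ and $-F(x^\star)$.

Suppose first that $\E$ is given near $\bar y$ by smooth convex inequalities with independent active gradients. This covers $\MR$, $\MR_-$, and a second-order cone away from its apex. Let $\phi$ list the functions active at $\bar y$, if any. Nearby zeros $y$ of $\phi$ lie in $\E$ and have the same active set, still with independent gradients. Hence $N_\E(y)=\nabla\phi(y)\MR^m_+$ at these points. Since $\bar n$ is in the relative interior, $\bar n=\nabla\phi(\bar y)\lambda^\star$ with every entry of $\lambda^\star$ positive. This gives (a)--(c).

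If $\E=\{y:Qy=b\}$, with $Q$ of full row rank, take $\phi(y)=Qy-b$ and solve $Q^\top\lambda^\star=\bar n$. Then (a)--(c) hold because $N_\E=\range Q^\top$ throughout $\E$.

If $\bar y=0$ is the apex of a second-order cone, take $\phi(y)=y$ and $\lambda^\star=\bar n$. The cone $N_\E(0)=\{(\xi,s):t\|\xi\|\le-s\}$ has nonempty interior, so $\bar n$ is an interior point, and (a)--(c) hold again.
\end{proof}

\subsection{Inverse of the Residual and Nonsingularity}

\begin{theorem}\label{thm:inverse}
Under Assumptions \ref{as:sets}--\ref{as:sc}, there are an open ball $B$ centered at $0$ and a smooth diffeomorphism $\Psi$ from $B$ onto an open set $U$, with $\Psi(0)=x^\star$ and $\Psi''$ bounded, such that
\begin{equation}\label{eq:inverse}
R^{-1}(r)=\{\Psi(r)\}\qquad\text{for all } r\in B .
\end{equation}
\end{theorem}

\begin{proof}
Take $\phi$, $\lambda^\star$, $G$, and $W$ from Lemma~\ref{lem:normal}. The smooth map
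\[
\Gamma(y,\lambda)=\bigl(F(y)+\nabla\phi(y)\lambda,\ \phi(y)\bigr)
\]
vanishes at $(x^\star,\lambda^\star)$. We first show that its Jacobian there is nonsingular. A null vector $(d,\mu)$, with $d=(u,v)$, satisfies
\[
(A+W)d+G\mu=0,\qquad G^\top d=0 .
\]
Multiplying the first equation by $d^\top$ gives $u^\top Pu+d^\top Wd=0$. Both terms are nonnegative, so $u=0$ and $Wd=0$. The first equation now reads $(H^\top v,0)=-G\mu$, and hence $H^\top v\in\spn N_\D(z^\star)$. For $i\notin\mathcal{A}$, the $i$-th factor of $N_\K(w^\star)$ contains the nonzero number $(Hz^\star-g)_{(i)}$. Thus $(0,e_i)\in\range G$, and $G^\top d=0$ gives $v_{(i)}=0$. Assumption~\ref{as:licq} now yields $v=0$, and then $\mu=0$ because $G$ is injective.

By the inverse function theorem, the equation $\Gamma(y,\lambda)=(Mr,0)$ has, for small $r$, a smooth solution $(y(r),\lambda(r))$ that equals $(x^\star,\lambda^\star)$ at $r=0$. Lemma~\ref{lem:normal}(c) gives $Mr\in F(y(r))+N_\X(y(r))$. By Lemma~\ref{lem:pipg}(a), this says that
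\[
R(\Psi(r))=r,\qquad\text{where}\quad\Psi(r)=r+y(r).
\]

Since $R$ is nonexpansive, $\|r\|_M\le\|\Psi(r)-\Psi(0)\|_M$, so $\Psi'(0)$ is nonsingular. Hence $\Psi$ maps a small open ball $B$, on which $\Psi''$ is bounded, diffeomorphically onto an open set $U$. For $r\in B$, the set $R^{-1}(r)$ meets $U$ only at $\Psi(r)$. As $R^{-1}(r)$ is convex and $U$ is open, it contains no other point.
\end{proof}

Definition~\ref{def:newton} asks for differentiability of each projection, which we now recover.

\begin{corollary}\label{cor:regular}
Under Assumptions \ref{as:sets}--\ref{as:sc}, every point near $x^\star$ is regular.
\end{corollary}

\begin{proof}
On $U$ we have $I-T=\Psi^{-1}$, so $T$ is smooth and $I-T'$ is nonsingular. For fixed $w$, the argument of $\pi_\D$ in \eqref{eq:pipg} is an invertible affine function of $z$, because $\alpha\|P\|<1$. Thus $\pi_\D$ inherits smoothness from the first block of $T$.

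The projection $\pi_\K$ is differentiable wherever the entries of its argument in the inequality rows are nonzero. At $x^\star$ these entries are $w^\star_{(i)}+\beta(Hz^\star-g)_{(i)}$. By Assumption~\ref{as:sc}, exactly one of the two terms is nonzero. By continuity, the entries stay nonzero near $x^\star$.
\end{proof}

\section{Global Convergence for Newton-PIPG}
\label{sec:global}

Algorithm~\ref{algo} is the method of \cite{luo}, run without a stopping test. There the trial step is either zero or the Newton step, while we allow any vector.

\begin{algorithm}[ht]
\caption{Newton-PIPG \cite{luo}}
\label{algo}
\begin{algorithmic}[1]
\REQUIRE $c\in[0,1)$, $\sigma>0$, $x^0\in\MR^n$
\FOR{$k=0,1,2,\dots$}
\STATE Choose a trial step $p^k$
\IF{$\|R(x^k+p^k)\|_M\le c\,\|R(x^k)\|_M$ and $\|p^k\|_M<\sigma\|R(x^k)\|_M$}
\STATE $x^{k+1}=x^k+p^k$
\ELSE
\STATE $x^{k+1}=T(x^k)$
\ENDIF
\ENDFOR
\end{algorithmic}
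\end{algorithm}

\subsection{Convergence Analysis of Newton-PIPG}

\begin{theorem}\label{thm:main}
Let \eqref{eq:steps} hold, let $x^\star\in\Fix(T)$, and let $(x^k)$ be generated by Algorithm~\ref{algo}.
\begin{enumerate}
\item The residuals $R(x^k)$ tend to zero.
\item Under Assumptions \ref{as:sets}--\ref{as:sc}, $x^\star$ is the only fixed point of $T$, and $x^k\to x^\star$. Moreover, there are constants $\sigma_0$ and $L$, depending only on the problem and on $\alpha,\beta$, with the following property. If $c>0$, $\sigma>\sigma_0$, and $p^k$ is the Newton step whenever $x^k$ is regular, then
\[
\|x^{k+1}-x^\star\|_M\le L\,\|x^k-x^\star\|_M^2\qquad\text{for all large }k .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r^k=R(x^k)$. For the first part we use the same dichotomy as \cite{luo}. A PIPG update does not increase the residual, since $T$ is nonexpansive:
\[
\|R(T(x))\|_M=\|T(x)-T(T(x))\|_M\le\|x-T(x)\|_M=\|R(x)\|_M .
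\]
An accepted trial step multiplies its norm by at most $c<1$. So $r^k\to0$ if infinitely many trial steps are accepted. Otherwise, Lemma~\ref{lem:pipg}(b) gives
\[
\|r^k\|_M^2\le\|x^k-x^\star\|_M^2-\|x^{k+1}-x^\star\|_M^2
\]
for all large $k$, and summing shows again that $r^k\to0$.

For the second part, \eqref{eq:inverse} gives $\Fix(T)=R^{-1}(0)=\{x^\star\}$. It also gives $x^k=\Psi(r^k)$ for large $k$, so $x^k\to x^\star$. By Corollary~\ref{cor:regular}, $x^k$ is eventually regular, and \eqref{eq:taylor} then applies to its Newton step. Since $R$ is nonexpansive and vanishes at $x^\star$,
\begin{equation}\label{eq:chain}
\|R(x^k+p^k)\|_M\le\|x^k+p^k-x^\star\|_M\le L\|r^k\|_M^2\le L\|x^k-x^\star\|_M^2 .
\end{equation}
Set $\sigma_0=\|\Psi'(0)\|_M$. For large $k$ we have $L\|r^k\|_M\le c$ and $\|\Psi'(r^k)\|_M<\sigma$. If $r^k\ne0$, the step $p^k=-\Psi'(r^k)r^k$ therefore passes both tests, and \eqref{eq:chain} is the claimed estimate. If $r^k=0$, then $x^{k+1}=x^k=x^\star$.
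\end{proof}

\begin{remark}
If the sets $\D_j$ are boxes, half-spaces, or affine subspaces, then $\Gamma$ and $\Psi$ can be taken affine. In this case $L=0$, and we recover the finite termination noted in \cite[Remark 4.6]{luo}.
\end{remark}

\begin{remark}
The test involving $\sigma$ serves in \cite{luo} to keep the iterates bounded. Our proof only has to check that it is passed. Theorem~\ref{thm:main} thus remains true with this test deleted, and then no unknown threshold $\sigma_0$ has to be exceeded.
\end{remark}

\section{Restrictions and Relaxation}
\label{sec:relax}

Several hypotheses of \cite{luo} have not been used. The matrix $P$ need not be diagonal or compatible with the factors of $\D$, and $H$ is arbitrary. This structure matters for the fast factorization in \cite{luo}, but not for convergence. We also omit the symmetry condition \cite[Assumption 3.11]{luo}, and we require independent active gradients only at $z^\star$.

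Assumption~\ref{as:sets} uses the standard second-order cone. The formula printed in \cite[Lemma 3.8]{luo} is instead $\{(\xi,s):\|\xi\|^2\le ts,\ s\ge0\}$, and this set is covered as well. For $t>0$ it is given by one smooth convex inequality with nonvanishing gradient. For $t=0$ it is the product of a point and a half-line.

We took the inequalities defining $\D_j$ to be convex, as in \cite[Theorem 3.6]{luo}. Convexity of the sets alone is enough. Only Lemma~\ref{lem:normal}(b) is affected, and its use in Theorem~\ref{thm:inverse} can be replaced as follows. A vector $d$ with $G^\top d=0$ is the velocity at $\gamma(0)=x^\star$ of a smooth curve $\gamma$ in $\{\phi=0\}$, and this curve lies locally in $\X$. Since $G\lambda^\star\in N_\X(x^\star)$, the function $\langle G\lambda^\star,\gamma(\cdot)\rangle$ has a local maximum at $0$. Differentiating $\langle\lambda^\star,\phi\circ\gamma\rangle=0$ twice gives $d^\top Wd=-\langle G\lambda^\star,\gamma''(0)\rangle\ge0$. Hence $u=0$ as before, and $Wd=0$ because $W$ acts only on the primal variables.

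The restriction $c>0$ for the quadratic rate cannot be removed. Minimize $\frac12\|z\|^2-2e_1^\top z$ over the unit disk $\D\subset\MR^2$, with no linear constraints and $\alpha=\frac13$. All the assumptions hold at $z^\star=e_1$, and $T(z)=\pi_\D[\frac23(z+e_1)]$. Let $z=(\cos\theta,\sin\theta)$ with $0<\theta\le1$. The argument of the projection has norm $\frac43\cos\frac\theta2>1$, so $T(z)=(\cos\frac\theta2,\sin\frac\theta2)$. The point $z$ is regular because $\|T'(z)\|\le\frac23$. The Newton point $z+p=T(z)+T'(z)p$ lies on the tangent to the circle at $T(z)$, and this line misses $z^\star$. With $c=0$ every trial step is therefore rejected. The angle is halved at each iteration, so the rate is only linear.

\section{Conclusion and Future Work}

The convergence theory of Newton-PIPG follows from the existence of a smooth inverse of its residual, and that inverse comes from one KKT matrix. Theorems \ref{thm:inverse} and \ref{thm:main} use the formulas \eqref{eq:pipg} only through Lemma~\ref{lem:pipg}(a) and Corollary~\ref{cor:regular}. The same argument thus applies to Newton steps on the residual of any splitting that satisfies Lemma~\ref{lem:pipg}(a) with a symmetric positive definite $M$.

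Without strict complementarity the inverse need not be differentiable at $0$. It would be interesting to find an equally short argument in that case for a Newton step built from generalized Jacobians.

\end{document}
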